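\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\cq}{cq}

\title{The Price of a Finite Horizon in\\ Hyperparameter Selection for Fitted Q-Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limits of error guarantees in hyperparameter selection for fitted Q-evaluation (FQE). The guarantees of \citet{miyaguchi} measure distribution mismatch by the time-averaged density ratio in discounted problems, but by the worst per-step ratio when the horizon $H$ is finite. We determine how far this discrepancy can be removed. For the $L^2$ criterion and action values in $[0,V]$, the optimal approximation factor relative to the averaged ratio is $\frac2\pi\ln(H/V)+O(1)$. The lower bound builds a discrete Hilbert transform into the dynamics and holds for every estimator at every sample size. The upper bound is attained by an algorithm that backs up coded combinations of the Q-functions of all horizons, whereas any method that returns an ordinary FQE run loses a factor $\sqrt H$. For the kernel criterion no finite factor is attainable, already at $H=3$.
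\end{abstract}

\section{Introduction}

Offline policy evaluation (OPE) estimates the value of a policy from logged transitions. A standard tool is fitted Q-evaluation (FQE) \citep{le}, whose accuracy depends on hyperparameters such as the regression model. \citet{miyaguchi} identifies each configuration with an approximate Bellman operator and gives methods for choosing among such operators. Regret minimization (RM) measures operator errors in $L^2$, and kernel loss minimization (KLM) measures them in the dual norm of a reproducing kernel Hilbert space (RKHS). In both cases the OPE error is bounded by the error of the best operator, multiplied by the time constant and an off-policy factor.

The off-policy factor takes two forms in Table~1 of that paper. With discounting and an infinite horizon it is $\|w\|$, where $w$ is the density of the \emph{time-averaged} target occupancy with respect to the data. With a finite horizon it is $\max_h\|w_h\|$, where $w_h$ is the density of the occupancy \emph{at step $h$}. The second can be much larger. If the policy walks around a cycle of $H$ states and the data are its own transitions, then $\|w\|_2=1$ while $\|w_h\|_2=\sqrt H$ for every $h$. Neither the environment nor the operators depend on $h$, so one might expect the difference to be an artifact of the analysis.

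In this paper we show that most of the difference can be removed for the $L^2$ criterion, we compute the part that remains up to an additive constant, and we show that the averaged ratio gives no guarantee for the kernel criterion. Table~\ref{tab} summarizes the results. The parameter $V$ bounds the action values. The normalization of \citet{miyaguchi} is $V=H$. The case $V=1$ covers the probability of reaching a goal before a deadline, and is the usual normalization in the study of horizon dependence \citep{jiang,ren}.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:theory} defines the optimal approximation factor and presents the lower bounds. Section~\ref{sec:alg} derives the matching algorithm. We discuss earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conc}. Longer proofs are in the appendix.

\begin{table}[t]
\centering
\caption{The factor $\alpha$ in guarantees of the form $\alpha\,C\|w\|_{\cF}\min_{X\in\cX}\|\Delta X\|_{\cF^*}+o(1)$. The time constant is $C=(1-\gamma)^{-1}$ in the discounted case and $C=H$ otherwise.}
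\label{tab}
\medskip
\begin{tabular}{l|c|cc}
\toprule
 & Discounted & \multicolumn{2}{c}{Finite horizon (this paper)}\\
Space $\cF$ & \citep{miyaguchi} & Returning an FQE run & Best possible method\\
\midrule
$L^2(\mu)$ & $\le3$ & $\ge\sqrt H$ & $\frac2\pi\ln(H/V)+O(1)$\\
RKHS & $\le1$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
\label{sec:pre}

We write $[N]=\{1,\dots,N\}$. The norm of $L^p(\mu)$ is $\|\cdot\|_p$ and the Euclidean norm is $|\cdot|_2$. All functions and operators are taken to be suitably measurable.

\subsection{Offline Policy Evaluation}

The environment is a time-homogeneous Markov decision process with initial distribution $S_1$ and rewards in $[0,1]$. The horizon is $H\ge2$, and there is no discounting unless stated otherwise. We write $u=(s,a)$ for a state-action pair. For the target policy $\pi$, let $P_\pi$ be the transition operator on functions of $u$, and let $\bar r$ be the mean reward. The Bellman operator and the action-value functions are
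\[
B_\pi f=\bar r+P_\pi f,\qquad Q^\pi_0=0,\qquad Q^\pi_h=B_\pi Q^\pi_{h-1}.
\]
Let $P_h$ be the law of the $h$th state-action pair under $\pi$, and let $\nu=\frac1H\sum_{h=1}^HP_h$. Put $J(Q)=\E_{P_1}Q$. The quantity to be estimated is $J(\pi)=J(Q^\pi_H)$, and we write $\Delta J(Q)=J(Q)-J(\pi)$.

The dataset $\cD$ consists of $n$ independent tuples $(u_t,r_t,u_t')$. Here $u_t$ has an unknown law $\mu$, the reward and next state come from the environment, and the next action is drawn from $\pi$.

\begin{assumption}[Coverage and range]
\label{asm}
The densities $w_h=dP_h/d\mu$ and $w=d\nu/d\mu$ exist. Moreover, $Q^\pi_H\le V$ everywhere, for a given $V\in[H]$.
\end{assumption}

This assumption is in force throughout. Its second part always holds with $V=H$.

\subsection{Candidate Operators}

Let $\Omega$ be the set of operators, not necessarily affine, that map $[0,V]$-valued functions to $[0,V+1]$-valued functions.\footnote{\citet{miyaguchi} uses the same range for inputs and outputs. We allow one more unit so that $B_\pi\in\Omega$. Without it, the input $f\equiv V$ would force $H\|w\|_{\cF}\|\Delta X\|_{\cF^*}\ge J(\pi)$ in the undiscounted case, and the estimate $0$ would meet the target.} The hyperparameter configurations form a finite set $\cX\subset\Omega$, independent of $\cD$. The \emph{FQE run} of $X$ is $Q^X=Q^X_H$, where $Q^X_0=0$ and $Q^X_h=\min\{V,XQ^X_{h-1}\}$.

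Following \citet{miyaguchi}, we measure $\Delta X=X-B_\pi$ through a function space $\cF$:
\[
\|\Delta X\|_{\cF^*}=\sup_{0\le f\le V}\|\Delta Xf\|_{\cF^*},
\qquad
\|g\|_{\cF^*}=\sup_{\|\varphi\|_{\cF}\le1}\E_\mu[\varphi g].
\]
For $\cF=L^2(\mu)$ the dual norm is $\|\cdot\|_2$. For the RKHS $\cF_\kappa$ of a kernel $\kappa$, the reproducing property gives
\begin{equation}
\label{eq:kernel}
\|g\|_{\cF_\kappa^*}^2=\E_{u,\tilde u\sim\mu}[\kappa(u,\tilde u)g(u)g(\tilde u)].
\end{equation}
The finite-horizon guarantees of RM and KLM have the leading terms
\begin{equation}
\label{eq:source}
3H\max_h\|w_h\|_2\min_{X\in\cX}\|\Delta X\|_2
\quad\text{and}\quad
H\max_h\|w_h\|_{\cF_\kappa}\min_{X\in\cX}\|\Delta X\|_{\cF_\kappa^*}.
\end{equation}
Their remainders are of order $n^{-1/4}$ and do not depend on the size of the state space.

\section{Theoretical Results}
\label{sec:theory}

We first formalize what it means to replace $\max_h\|w_h\|$ by $\|w\|$ in \eqref{eq:source}. We then give one lower bound for each criterion.

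\subsection{The Optimal Approximation Factor}

An \emph{instance} consists of an environment, a policy, a data distribution and a candidate set. A \emph{method} is any, possibly randomized, rule that outputs a number $\hat J$. It may use $\cD$, $H$, $V$, the state and action spaces, $\pi$, $S_1$, and complete descriptions of the operators in $\cX$.

\begin{definition}[Approximation factor]
\label{def}
A number $\alpha\ge0$ is attainable for $\cF$ if some method satisfies, for all $K,W<\infty$,
\[
\limsup_{n\to\infty}\ \sup\Big\{\E|\hat J-J(\pi)|-\alpha H\|w\|_{\cF}\min_{X\in\cX}\|\Delta X\|_{\cF^*}\Big\}\le0,
\]
where the supremum is over instances with $|\cX|\le K$ and $\|w\|_{\cF}\le W$. We denote the infimum of the attainable numbers by $\alpha_{\cF}(H,V)$, with $\inf\emptyset=\infty$.
\end{definition}

The supremum asks for a remainder that is independent of the state space, as it is for RM and KLM. No rate of convergence is required.

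\begin{proposition}[Price of a finite horizon]
\label{prop:main}
For all $H\ge2$ and $V\in[H]$,
\[
\frac2\pi\ln\frac HV-2\ \le\ \alpha_{L^2}(H,V)\ \le\ \frac2\pi\ln\frac HV+7.
\]
For $H\ge3$ and every kernel satisfying Assumption~\ref{asm:kernel} below, $\alpha_{\cF_\kappa}(H,V)=\infty$.
\end{proposition}
\begin{proof}
This combines Propositions~\ref{prop:l2}, \ref{prop:kernel} and \ref{prop:upper}. See Section~\ref{app:main}.
\end{proof}

\subsection{Lower Bound for the $L^2$ Criterion}

For $H>6V$, put
\begin{equation}
\label{eq:L}
D=\Big\lceil\frac H{2V}\Big\rceil\ge4,\qquad
L=\sum_{k=2}^D\frac1k\ \ge\ \max\Big\{1,\ \ln\frac HV-1.2\Big\}.
\end{equation}
The last bound follows from $\sum_{k\le D}1/k\ge\ln D+\frac12$.

\begin{proposition}[Logarithmic lower bound]
\label{prop:l2}
Let $H>6V$, let $W\ge2$ be an integer, and let $\epsilon>0$ satisfy $\tau:=4LHW\epsilon/(\pi V)\le\frac14$. For every $n$, every $\delta\in(0,1)$ and every method, there is a finite instance with $\cX=\{X\}$, $\|w\|_2\le W$ and $\|\Delta X\|_2\le\epsilon$ on which
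\[
\E|\hat J-J(\pi)|\ \ge\ (1-\delta)\Big(1-\frac2{W^2}\Big)\cdot\frac2\pi\Big((1-\tau)L-\frac12\Big)\cdot HW\epsilon.
\]
The operator $X$ is the Bellman operator of another environment. The bound remains true if the rewards are known and each sample is a whole trajectory started from $\mu$.
\end{proposition}
\begin{proof}
See Section~\ref{app:l2}.
\end{proof}

In the construction, the process occasionally starts a timer that ends in a reward. The timer is set to expire $kV$ steps before or after the deadline, with probability roughly proportional to $1/k$. The candidate treats early and late as equally likely, while the environment favors one of them. The effect on the value is proportional to $\sum_k1/k$. The effect on the backup of any \emph{fixed} function is a discrete Hilbert transform, which stays bounded in $L^2$ through cancellation.

\subsection{Lower Bound for the Kernel Criterion}

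\begin{assumption}[Kernel]
\label{asm:kernel}
The kernel $\kappa$ is continuous and strictly positive definite on a metric space that has a non-isolated point. State-action spaces are subsets of this space and carry the restriction of $\kappa$.
\end{assumption}

Gaussian and exponential kernels on $[0,1]^d$ qualify, for every dimension and bandwidth.

\begin{proposition}[No guarantee for kernels]
\label{prop:kernel}
Under Assumption~\ref{asm:kernel} there is a constant $M$, depending only on $\kappa$, with the following property. For all $H\ge3$, $V\in[H]$, $\epsilon>0$, $\delta\in(0,1)$, every $n$ and every method, there is a finite instance with $\cX=\{X\}$, $\|w\|_{\cF_\kappa}\le M$ and $\|\Delta X\|_{\cF_\kappa^*}\le\epsilon$ on which
\[
\E|\hat J-J(\pi)|\ \ge\ (1-\delta)\Big(1-\frac2H\Big)\frac V4.
\]
\end{proposition}
\begin{proof}
See Section~\ref{app:kernel}.
\end{proof}

The error is a constant fraction of the value range however small $\epsilon$ is. Thus a nonlinear dependence on $\epsilon$ does not help either. In particular, the guarantee that \citet{miyaguchi} proves for the discounted version of KLM has no finite-horizon counterpart, under the same normalization $V=H$ and for any algorithm.

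\section{Algorithms}
\label{sec:alg}

We now turn to upper bounds for the $L^2$ criterion.

\subsection{Failure of the Direct Approach}

RM and KLM return the FQE run of one candidate. No analysis of such a method can approach Proposition~\ref{prop:main}, even when there is only one candidate.

\begin{proposition}[Cost of an FQE run]
\label{prop:run}
There is an instance with $w\equiv1$ and $X\in\Omega$ such that
$|\Delta J(Q^X)|=V=\sqrt H\cdot H\|w\|_2\|\Delta X\|_2$.
\end{proposition}
\begin{proof}
Take the state space $\mathbb Z_H$ with one action, transitions $m\to m-1$, zero rewards, initial state $H-1$ and uniform $\mu$. Let $\eta=V/H$ and
\[
Xf=B_\pi f+\eta\mathbf 1_{\{m(f)\}},\qquad m(f)=\lfloor\max f/\eta\rfloor\bmod H.
\]
Then $\|\Delta X\|_2=\eta/\sqrt H$. By induction $Q^X_h=h\eta\mathbf 1_{\{h-1\}}$ for $h\in[H]$. Hence $J(Q^X)=V$, while $J(\pi)=0$.
\end{proof}

Here the operator reads the time index off its input and places its error where the trajectory is at that time. To prevent this, we compute the backups for all horizons from a common family of queries.

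\subsection{Coded Fitted Q-Evaluation (CFQE)}

At each $u$, the sequence $(Q^\pi_0(u),\dots,Q^\pi_H(u))$ belongs to
\[
\cQ=\{q\in\mathbb R^{H+1}:\ q_0=0,\ \ 0\le q_h-q_{h-1}\le1\ \ (h\in[H]),\ \ q_H\le V\}.
\]
Such sequences can be encoded by bounded numbers so that every entry is recovered by a stable affine combination. Let $\Lambda=\frac2\pi\ln(H/V)+7$.

\begin{proposition}[Bounded code]
\label{prop:code}
There are an explicit random variable $\omega$, maps $F_\omega:\cQ\to[0,V]$ and real weights $a_m(\omega)$ such that, for all $0\le m<H$ and $q\in\cQ$,
\[
\E_\omega[a_m]=1,\qquad \E_\omega[a_mF_\omega(q)]=q_m,\qquad \E_\omega[a_m^2]\le\Lambda^2.
\]
\end{proposition}
\begin{proof}
See Section~\ref{app:code}.
\end{proof}

The main part of the code masks the increments of $q$ with a square wave of log-uniform frequency, and decodes with the conjugate function of that wave.

We also need a map $\Pi:\mathbb R^H\to\cQ$, defined by $(\Pi v)_0=0$ and
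\[
(\Pi v)_h=\operatorname{median}\big\{(\Pi v)_{h-1},\ v_h,\ \min\{V,(\Pi v)_{h-1}+1\}\big\}.
\]

\paragraph{The algorithm.}
CFQE maintains a $\cQ$-valued function $q^t$ of $u$, starting from $q^0\equiv0$. Let $\eta=1/(2(V+1)^2)$. For $t=1,\dots,n$ it performs four steps.
\begin{enumerate}
\item \emph{Mix.} Let $X_t=\sum_{X\in\cX}p_t(X)X$, where $p_t$ is the distribution with $p_t(X)\propto\exp\{-\eta\sum_{i<t}\ell_i(X)\}$.
\item \emph{Encode.} Form the queries $f^t_\omega(u)=F_\omega(q^{t-1}(u))$.
\item \emph{Back up and decode.} Let $v^t_h=\E_\omega[a_{h-1}X_tf^t_\omega]$ for $h\in[H]$, and $q^t(u)=\Pi v^t(u)$.
\item \emph{Validate.} Let $\ell_t(X)=\E_\omega\big[\{r_t+f^t_\omega(u_t')-(Xf^t_\omega)(u_t)\}^2\big]$.
\end{enumerate}
The output is $\hat Q=\frac1{n-H+1}\sum_{t=H}^nq^t_H$.

\begin{proposition}[Optimality of CFQE]
\label{prop:upper}
For $n\ge H$,
\[
\E|\Delta J(\hat Q)|\ \le\ \frac n{n-H+1}\,\Lambda H\|w\|_2
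\sqrt{\min_{X\in\cX}\|\Delta X\|_2^2+\frac{2(V+1)^2\ln|\cX|}n}.
\]
\end{proposition}
\begin{proof}
See Section~\ref{app:upper}.
\end{proof}

\subsection{Comparison of Guarantees}

\paragraph{Distribution mismatch.}
For $V=H$, CFQE replaces $3\max_h\|w_h\|_2$ in \eqref{eq:source} by $7\|w\|_2$. The ratio of these two norms ranges between $1$ and $H$.

\paragraph{Minimax error.}
Fix $H>6V$, an integer $W\ge2$, a bound on $|\cX|$ and any $\epsilon>0$. Consider the instances with $\|w\|_2\le W$ and $\min_X\|\Delta X\|_2\le\epsilon$. By Propositions~\ref{prop:l2} and \ref{prop:upper}, their minimax error as $n\to\infty$ is
\[
\Theta\big(\min\{V,\ HW\epsilon\ln(H/V)\}\big).
\]
If $\tau>\frac14$, the lower bound is obtained by decreasing $\epsilon$ until $\tau=\frac14$. The logarithm is therefore present at every nontrivial level of misspecification.

\paragraph{Model-based candidates.}
Suppose $\cX=\{X\}$, where $X$ is the Bellman operator of an environment whose action values are also at most $V$. Since $X$ is affine, decoding is exact and $\hat Q=Q^X$. Letting $n\to\infty$ gives the simulation lemma $|\Delta J(Q^X)|\le\Lambda H\|w\|_2\|\Delta X\|_2$. By Proposition~\ref{prop:l2}, its factor $\Lambda$ is optimal up to an additive constant.

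\paragraph{Discounting.}
The logarithm is caused by the deadline and not by the normalization. In a discounted problem with $Q^\pi\le V$, use the single query $q^{t-1}$, the discounted regression target, and the update $q^t=\min\{V,X_tq^{t-1}\}$. Then
\[
|q^t-Q^\pi|\le|\Delta X_tq^{t-1}|+\gamma P_\pi|q^{t-1}-Q^\pi|.
\]
Summing as in Section~\ref{app:upper}, the average of $q^1,\dots,q^n$ has expected error at most $CV/n$ plus $C\|w\|_2$ times the square root in Proposition~\ref{prop:upper}. Here $C=(1-\gamma)^{-1}$ and $w$ is the discounted occupancy ratio. No factor depending on $C/V$ appears.

\paragraph{Time complexity.}
In each round, $\E_\omega$ can be replaced by an average over $R$ fresh draws. The losses remain unbiased. At each $u$, the largest of the $H$ additional decoding errors has second moment at most $H\Lambda^2(V+1)^2/R$. Hence the square root in Proposition~\ref{prop:upper} increases by at most $(V+1)\sqrt{H/R}$. Taking $R=Hn$ keeps the rate $n^{-1/2}$ and uses $|\cX|Hn^2$ operator calls, which is polynomial but far more than RM needs.

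\paragraph{Hyperparameters.}
The only numerical inputs of CFQE are $H$ and the range $V$ on which the operators are defined. It does not use $S_1$, a coverage bound or a misspecification level.

\section{Related Work}
\label{sec:related}

The closest work is \citet{miyaguchi}, from which we take the operator formulation, both error criteria, the validation of one operator against others by squared loss, and the averaging of iterates. Other selection methods for OPE include BVFT-PE \citep{zhang}, LSTD-Tournament and the model-based selectors of \citet{liu}, and pairwise Bellman validation \citep{vdl}. The last two papers also improve on the rate $n^{-1/4}$ or allow misspecification, but all three treat discounted problems, where the present question does not arise. \citet{amortila} determine optimal approximation factors for discounted linear value estimation, with the best linear value function as the benchmark.

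The distinction between per-step and averaged coverage appears in the analysis of finite-horizon linear FQE by \citet[Theorem~2]{duan}. Their general bound sums per-step mismatch terms, and they obtain an averaged one under a nonnegativity condition on the features or for time-inhomogeneous models. \citet{ren} give horizon-free bounds, up to logarithmic factors, for tabular models and linear models with anchor points. These results concern sampling error in well-specified models. \citet{lobel} prove a tight simulation lemma for uniform total-variation errors. We know of no earlier result showing that averaged coverage costs an unbounded factor at a finite horizon for every estimator, or identifying that factor.

Several ingredients are classical. The logarithm is that of triangular truncation \citep{kp}, and our jump probabilities are the coefficients of a Fej\'er mean of the sawtooth function \citep{zygmund}. Hilbert-space factorizations of the triangular matrix have cost $\frac1\pi\ln H+O(1)$ \citep{mathias}, and answering prefix sums through such factorizations is standard in private counting \citep{fhu}. Proposition~\ref{prop:code} requires in addition that the queries be pointwise bounded, which is the reason for the square waves. Its Gaussian component is the usual proof of the little Grothendieck inequality \citep{pisier}. The mixing step is the exponentially weighted forecaster \citep{cbl}. Hiding a random subset in a large state space follows \citet{foster}, and confounding it with an unknown sampling law is in the spirit of \citet{rr}.

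\section{Conclusion}
\label{sec:conc}

We have determined when the finite-horizon guarantees for hyperparameter selection in FQE can be stated with the averaged density ratio. For the $L^2$ criterion the price is $\frac2\pi\ln(H/V)+O(1)$, and attaining it requires an output other than an FQE run. For the kernel criterion the price is infinite.

Our optimality claim concerns the approximation factor. We do not claim that $\Lambda$ is needed in the sampling term, or that the number of operator calls is optimal. CFQE also relies on the supremum over inputs in $\|\Delta X\|_2$, since its queries need not resemble value functions. Finally, Proposition~\ref{prop:l2} uses the standard assumption that $\mu$ is unknown. The optimal factor when both $\mu$ and $S_1$ are known remains open.

\appendix
\section{Proofs}

\subsection{Proofs of the Lower Bounds}

Both constructions have a single action, so we identify $u$ with the state. We begin with two standard lemmas.

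\begin{lemma}[Two priors]
\label{lem:two}
Consider two finitely supported priors on instances, all of which give the method the same inputs apart from $\cD$. Suppose that $J(\pi)$ equals a constant $J'$ under the first and a constant $J''$ under the second. If the two laws of $\cD$ are within total variation $\delta$, then every method has $\E|\hat J-J(\pi)|\ge(1-\delta)|J'-J''|/2$ on one of the instances.
\end{lemma}
\begin{proof}
Integrate $|\hat J-J'|+|\hat J-J''|\ge|J'-J''|$ against the minimum of the two laws, whose mass is at least $1-\delta$.
\end{proof}

\begin{lemma}[Random relabeling]
\label{lem:label}
Let $n\le N$, and let $(Y_t,x_t)_{t\le n}$ be i.i.d.\ with $x_t\in[N]$ and $\max_x\Pr(x_t=x)\le c/N$. Let $\varpi$ be an independent uniform permutation of $[N]$. Then the law of $(Y_t,\varpi(x_t))_{t\le n}$ is within total variation $cn^2/(2N)$ of a law determined by $n$, $N$ and the law of $Y_1$.
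\end{lemma}
\begin{proof}
The labels $x_t$ are distinct except with probability $cn^2/(2N)$. Given any outcome of $(Y_t,x_t)_t$ with distinct labels, $(\varpi(x_t))_t$ is a uniform tuple of distinct elements. On the exceptional event, replace it by a fresh tuple of this kind. The resulting tuple is uniform and independent of $(Y_t)_t$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:l2}}
\label{app:l2}

Put $p=\tau/H$, $\rho=2/W^2$ and $\beta_k=1/k-1/D$ for $1\le k<D$. We have $kV<H/2$ for these $k$, and
\begin{equation}
\label{eq:beta}
\sum_k\beta_k=L,\qquad
\sum_k\beta_kkV=\frac{V(D-1)}2\le\frac H4,\qquad
\sup_y\Big|\sum_k\beta_k\sin ky\Big|\le\frac\pi2.
\end{equation}
The last sum is a Fej\'er mean of $\sum_{k\ge1}\sin(ky)/k=(\pi-y)/2$, $0<y<2\pi$. Its bound holds because the Fej\'er kernel is a probability density.

\paragraph{Environments.}
There are \emph{timer states} $z_l$ for $-V\le l\le H-1$. The state $z_{-V}$ is absorbing, and every other $z_l$ moves to $z_{l-1}$. The reward is $1$ at $z_0,\dots,z_{-V+1}$ and $0$ at all other states. For $l\ge0$, a run of $m$ steps starting at $z_l$ therefore earns
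\begin{equation}
\label{eq:timer}
\min\{V,\max\{0,m-l\}\}.
\end{equation}
There are also \emph{clock states} $c_{m,x}$ for $0\le m<H$ and $x\in[N]$. The initial distribution is uniform on $\{c_{H-1,x}\}_x$. Write $\langle i\rangle\in\{0,\dots,H-1\}$ for the residue of $i$ modulo $H$. Given $\sigma\in[-1,1]^N$, the state $c_{m,x}$ moves to $c_{\langle m-1\rangle,x}$ with probability $1-p$. Otherwise it draws $k$ with probability $\beta_k/L$ and jumps
\[
\text{to } z_{\langle m-kV\rangle}\text{ (early) with probability }\tfrac{1+\sigma_x}2,
\qquad
\text{to } z_{\langle m+kV\rangle}\text{ (late) otherwise.}
\]
Every trajectory jumps at most once and earns at most $V$. The candidate $X$ is the Bellman operator for $\sigma=0$.

Choose $N$ so that $N/(1+\rho)$ is an integer. An instance is indexed by a sign $\theta\in\{\pm1\}$ and a set $A\subset[N]$ of that size. Define $\sigma$ and a distribution $\zeta$ on $[N]$ by
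\[
(\sigma_x,\zeta_x)=\Big(\theta,\frac\rho N\Big)\ \text{ if }x\in A,
\qquad
(\sigma_x,\zeta_x)=\Big(-\theta\rho,\frac1{\rho N}\Big)\ \text{ if }x\notin A.
\]
Direct calculation gives
\begin{equation}
\label{eq:moments}
\sum_x\zeta_x\sigma_x=0,\qquad\sum_x\zeta_x\sigma_x^2=\rho,\qquad\frac1N\sum_x\sigma_x=\theta(1-\rho).
\end{equation}
Let $\mu(c_{m,x})=\zeta_x/(2H)$ and $\mu(z_{-V})=\frac14$. Spread the remaining mass $\frac14$ uniformly over the other $H+V-1\le2H$ timer states.

\paragraph{Coverage.}
On clock states $\nu\le1/(HN)$, so $w\le2/\rho=W^2$. A jump occurs within the horizon with probability at most $\tau$, and each nonabsorbing timer state is visited at most once. Hence $w\le8\tau$ on those states and $w\le4\tau$ at $z_{-V}$. Therefore $\|w\|_2^2=\E_\nu w\le W^2$.

\paragraph{Operator error.}
Fix $0\le f\le V$ and let $g(l)=f(z_l)-V/2$. The function $\Delta Xf$ vanishes on timer states, and
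\[
(\Delta Xf)(c_{m,x})=\frac{p\sigma_x}{2L}\sum_k\beta_k\big\{g(\langle m+kV\rangle)-g(\langle m-kV\rangle)\big\}.
\]
The sum is a convolution on $\mathbb Z_H$. Its Fourier multipliers have the form $2i\sum_k\beta_k\sin ky$, so by \eqref{eq:beta} they have modulus at most $\pi$. Since $|g|\le V/2$, Parseval's identity bounds the root mean square of the sum over $m$ by $\pi V/2$. With \eqref{eq:moments},
\[
\|\Delta X\|_2\le\sqrt{\frac\rho2}\cdot\frac p{2L}\cdot\frac{\pi V}2=\frac{\pi\tau V}{4LHW}=\epsilon.
\]

\paragraph{Value gap.}
Let $J_{\rm early}$ and $J_{\rm late}$ be the policy values for $\sigma\equiv1$ and $\sigma\equiv-1$. The trajectory jumps at clock index $m$ with probability $p(1-p)^{H-1-m}\in[p(1-\tau),p]$, and then has $m$ steps left. By \eqref{eq:timer}, an early jump earns $V$ for each of the $H-kV$ indices $m\ge kV$. A late jump earns nothing unless $m$ is one of the $kV$ indices with $m+kV\ge H$. Using \eqref{eq:beta},
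\[
J_{\rm early}\ge\tau V(1-\tau)\Big(1-\frac1{4L}\Big),\qquad J_{\rm late}\le\frac{\tau V}{4L}.
\]
The policy value is an affine function of $\frac1N\sum_x\sigma_x$. By \eqref{eq:moments} it is therefore a number $J_\theta$ independent of $A$, and
\begin{equation}
\label{eq:gap}
\frac{J_{+1}-J_{-1}}2=\frac{1-\rho}2(J_{\rm early}-J_{\rm late})\ge(1-\rho)\frac{\tau V}{2L}\Big((1-\tau)L-\frac12\Big).
\end{equation}

\paragraph{Indistinguishability.}
A sample, whether a transition or a trajectory, involves at most one label $x_t$. If it starts at a timer state, attach a dummy label drawn from $\zeta$. Let $Y_t$ be the sample with its label erased. Since there is at most one jump, the law of $Y_t$ given $x_t=x$ is affine in $\sigma_x$. By \eqref{eq:moments}, the law of $Y_t$ is the one for $\sigma=0$, whatever $\theta$ is.

For each $\theta$, draw $A$ uniformly. This amounts to permuting the labels at random, and it changes neither $X$, $S_1$ nor the rewards. By Lemma~\ref{lem:label} with $c=1/\rho$, the two laws of $\cD$ are within total variation $n^2/(\rho N)$, which is at most $\delta$ for large $N$. The claim follows from Lemma~\ref{lem:two}, \eqref{eq:gap} and the identity $\tau V/(2L)=\frac2\pi HW\epsilon$. \qed

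\subsubsection{Proof of Proposition~\ref{prop:kernel}}
\label{app:kernel}

Fix three distinct points $z_*,z_0,z_1$, with $z_*$ non-isolated. By strict positive definiteness, for $\theta\in\{0,1\}$ there is a function $\varphi_\theta$ in the RKHS with
\[
\varphi_\theta(z_*)=1,\qquad\varphi_\theta(z_\theta)=2,\qquad\varphi_\theta(z_{1-\theta})=0.
\]
These functions are continuous. Put $M=2\max_\theta\|\varphi_\theta\|_{\cF_\kappa}$.

\paragraph{Environments.}
The states $z_0$ and $z_1$ are absorbing. The reward is $V/H$ at $z_1$ and $0$ elsewhere. The other states form the set $U=\{b_0,\dots,b_{H-1}\}\cup\{j_x:x\in[N]\}$, with $N$ even. We place them at distinct points, other than $z_0$ and $z_1$, within distance $\eta$ of $z_*$. The initial distribution is uniform on $\{b_0,b_1\}$. Given $\theta$ and $A\subset[N]$ with $|A|=N/2$, the transitions are as follows.
\begin{itemize}
\item The state $b_0$ moves to $j_x$ with $x$ uniform in $A$.
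\item For $1\le i\le H-2$, the state $b_i$ moves to $b_{i+1}$.
\item The state $b_{H-1}$ moves to $j_x$ with $x$ uniform outside $A$.
\item The state $j_x$ moves to $z_\theta$ if $x\in A$, and to $z_{1-\theta}$ otherwise.
\end{itemize}
A trajectory from $b_0$ spends $H-2$ steps at $z_\theta$. A trajectory from $b_1$ reaches some $j_x$ at its last step. Hence $J(\pi)=\theta V(H-2)/(2H)$, and the averaged occupancy is
\[
\nu_\theta(b_i)=\frac1{2H},\qquad\nu_\theta(j_x)=\frac1{HN},\qquad\nu_\theta(z_\theta)=\frac{H-2}{2H},\qquad\nu_\theta(z_{1-\theta})=0.
\]
It does not depend on $A$, although the per-step occupancies do.

\paragraph{Coverage.}
Let $\bar\mu=(\nu_0+\nu_1)/2$. For small $\eta$ we have $\varphi_\theta>0$ on $U$. Define the data distribution by $\mu_\theta=\bar\mu/(Z_\theta\varphi_\theta)$ on $U$ and $\mu_\theta=\bar\mu/Z_\theta$ on $\{z_0,z_1\}$, where $Z_\theta$ is the normalizing constant. Then $w=Z_\theta\varphi_\theta$ at every state. As $\eta\to0$, we have $Z_\theta\to1$ and $\mu_\theta\to\bar\mu$ in total variation. Restriction does not increase RKHS norms, so $\|w\|_{\cF_\kappa}\le M$ for small $\eta$.

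\paragraph{Operator error.}
Let $X$ be the Bellman operator obtained by averaging the transitions over $A$. Under it, $b_0$ and $b_{H-1}$ move to a uniform $j_x$, and each $j_x$ moves to a uniform element of $\{z_0,z_1\}$. Thus $X$ depends on neither $A$ nor $\theta$.

For $0\le f\le V$, the function $g=\Delta Xf$ is bounded by $V$ in absolute value and vanishes except at $b_0$, $b_{H-1}$ and the $j_x$. Moreover $g(b_0)+g(b_{H-1})=0$ and $\sum_xg(j_x)=0$, so $\E_{\bar\mu}g=0$. By \eqref{eq:kernel} and the continuity of $\kappa$,
\[
\|g\|_{\cF_\kappa^*}^2=\kappa(z_*,z_*)(\E_{\bar\mu}g)^2+o(1)=o(1)\qquad(\eta\to0),
\]
uniformly in $f$, $A$ and $\theta$. Hence $\|\Delta X\|_{\cF_\kappa^*}\le\epsilon$ for small $\eta$.

\paragraph{Indistinguishability.}
Draw $A$ uniformly, and suppose first that the data are sampled from $\bar\mu$. A transition involves at most one label $x$; attach a uniform dummy label if it involves none. Each label has probability at most $2/N$. With the label erased, the law of the transition does not depend on $\theta$. By Lemma~\ref{lem:label}, the two laws of $\cD$ are within total variation $2n^2/N$.

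Sampling from $\mu_\theta$ instead changes each law by at most $n$ times the total variation between $\mu_\theta$ and $\bar\mu$. Choose $N$ large and then $\eta$ small, so that the overall distance is at most $\delta$. Lemma~\ref{lem:two} completes the proof. \qed

\subsection{Proofs of the Upper Bounds}

\subsubsection{Proof of Proposition~\ref{prop:code}}
\label{app:code}

In this proof, $k$ ranges over the odd positive integers. The square wave and its conjugate function, up to sign, have the $L^2$ expansions
\[
\sq(\phi)=\sgn(\sin\phi)=\frac4\pi\sum_k\frac{\sin k\phi}k,
\qquad
\cq(\phi)=\frac2\pi\ln\Big|\cot\frac\phi2\Big|=\frac4\pi\sum_k\frac{\cos k\phi}k.
\]
The numbers $\varrho_k=8/(\pi k)^2$ sum to $1$. For $\phi$ uniform on $[0,2\pi]$, Parseval's identity gives
\begin{equation}
\label{eq:waves}
\E\cq(\phi)=0,\qquad\E\cq(\phi)^2=1,\qquad
\E[\cq(\phi)\sq(\phi+y)]=\psi(y):=\sum_k\varrho_k\sin ky.
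\end{equation}
With $\operatorname{Si}(y)=\int_0^ys^{-1}\sin s\,ds$, define the odd function
\[
G(y)=\frac2\pi\int_0^y\frac{\psi(s)}s\,ds=\frac2\pi\sum_k\varrho_k\operatorname{Si}(ky).
\]
Recall that $|\pi/2-\operatorname{Si}(y)|\le\min\{\pi/2,2/y\}$ for $y>0$, and that $\int_{\mathbb R}y^{-2}\sin^2(ky)\,dy=\pi k$. Since $\sum_kk^{-3/2}<1.7$, we obtain
\begin{equation}
\label{eq:G}
|\sgn y-G(y)|\le\min\Big\{1,\frac4{\pi|y|}\Big\},
\qquad
\|G'\|_{L^2(\mathbb R)}\le\frac2\pi\sum_k\varrho_k\sqrt{\pi k}\le1.6.
\end{equation}

For $q\in\cQ$, let $d_j=q_j-q_{j-1}$ for $j\in[H]$. Then $0\le d_j\le1$ and $|d|_2^2\le\sum_jd_j\le V$. Fix $m$ and put $x_j=m+\frac12-j$. From $q_m=\frac12\sum_j(1+\sgn x_j)d_j$ we get $q_m=T_1+T_2+T_3$, where
\begin{align*}
T_1&=\tfrac12\sum_j\{G(x_j/V)-G(x_j/H)\}d_j,\\
T_2&=\tfrac12\sum_j\{\sgn x_j-G(x_j/V)\}d_j,\\
T_3&=\tfrac12\sum_j\{1+G(x_j/H)\}d_j.
\end{align*}
We represent these terms by \emph{components} of the form $\E[a_mF(q)]$. In each component, $F$ is a random map into $[0,V]$ that does not depend on $m$, and $a_m$ does not depend on $q$. The \emph{cost} of a component is a bound on $(\E a_m^2)^{1/2}$ valid for all $m$.

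\paragraph{Intermediate frequencies.}
If $V=H$, then $T_1=0$ and this component is omitted. Otherwise let $\lambda=\frac2\pi\ln(H/V)$. Draw $\xi\in[1/H,1/V]$ with density proportional to $1/\xi$, and independently a uniform phase $\phi$. Set
\[
F(q)=\sum_j\frac{1+\sq(\phi-\xi j)}2\,d_j\in[0,V],
\qquad
a_m=\lambda\cq\big(\phi-\xi(m+\tfrac12)\big).
\]
By \eqref{eq:waves}, $\E a_m=0$, the cost is $\lambda$, and
\[
\E[a_m\sq(\phi-\xi j)]=\frac2\pi\int_{1/H}^{1/V}\psi(\xi x_j)\frac{d\xi}\xi=G(x_j/V)-G(x_j/H).
\]
Hence $\E[a_mF(q)]=T_1$.

\paragraph{High frequencies.}
Let $b_j=\sgn x_j-G(x_j/V)$. The $x_j$ are distinct half-integers, so \eqref{eq:G} gives
\[
|b|_2^2\le2+2\int_{1/2}^\infty\min\Big\{1,\Big(\frac{4V}{\pi y}\Big)^2\Big\}dy=1+\frac{16V}\pi\le6.1V.
\]
Draw a standard Gaussian vector $g\in\mathbb R^H$ and set
\[
F(q)=\frac V2+\frac{\sqrt V}2|d|_2\sgn(g^\top d)\in[0,V],
\qquad
a_m=\sqrt{\frac\pi{2V}}\,g^\top b.
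\]
Rotational invariance gives $\E[g\,|d|_2\sgn(g^\top d)]=\sqrt{2/\pi}\,d$. Hence $\E[a_mF(q)]=\frac12b^\top d=T_2$. Also $\E a_m=0$ and $\E a_m^2\le6.1\pi/2$, so we may take the cost to be $3.1$.

\paragraph{Low frequencies.}
Let $c_j=\frac12\{1+G(x_j/H)\}$. Summation by parts and $q_0=0$ give
\[
T_3=(1-c_1)q_0+\sum_{j=1}^{H-1}(c_j-c_{j+1})q_j+c_Hq_H,
\]
and the coefficients sum to $1$. Since $|G|\le2$, the two outer terms are deterministic components of cost $1.5$ each. For the inner sum, draw $j$ uniformly from $[H-1]$ and set $F(q)=q_j$ and $a_m=(H-1)(c_j-c_{j+1})$. The Cauchy--Schwarz inequality on the disjoint intervals $(x_{j+1}/H,x_j/H)$ yields
\[
\E a_m^2\le H\sum_j(c_j-c_{j+1})^2\le\tfrac14\|G'\|_{L^2(\mathbb R)}^2.
\]
By \eqref{eq:G}, this component has cost $0.8$.

\paragraph{Combination.}
Let $\lambda_i$ be the costs of the components. Their sum is $\Lambda_0=\frac2\pi\ln(H/V)+6.9\le\Lambda$. Choose component $i$ with probability $\lambda_i/\Lambda_0$ and multiply its weight by $\Lambda_0/\lambda_i$. The resulting code has $\E[a_mF(q)]=T_1+T_2+T_3=q_m$ and $\E a_m=1$. Its second moment is at most $\sum_i(\Lambda_0/\lambda_i)\lambda_i^2=\Lambda_0^2$. \qed

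\subsubsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Define $e_t(u)=\Lambda\{\E_\omega[(\Delta X_tf^t_\omega)(u)^2]\}^{1/2}$. We show that this one function bounds the backup errors of all horizons in round $t$, which is what allows the occupancies to be averaged.

\paragraph{One round.}
Let $\tilde v_h=B_\pi q^{t-1}_{h-1}$ for $h\in[H]$. Since $B_\pi$ is affine, Proposition~\ref{prop:code} and Fubini's theorem give $\tilde v_h=\E_\omega[a_{h-1}B_\pi f^t_\omega]$. By the Cauchy--Schwarz inequality, $\max_h|v^t_h-\tilde v_h|\le e_t$ pointwise.

We have $\tilde v_1=\bar r\in[0,1]$ and $\tilde v_{h+1}-\tilde v_h=P_\pi(q^{t-1}_h-q^{t-1}_{h-1})\in[0,1]$. Induction on $h$ therefore gives $(\Pi\tilde v)_h=\min\{V,\tilde v_h\}$. The median of three numbers is $1$-Lipschitz in the maximum norm, so a second induction shows that $\Pi$ is $1$-Lipschitz in that norm. Hence $|q^t_h-\min\{V,\tilde v_h\}|\le e_t$. As $Q^\pi_h=B_\pi Q^\pi_{h-1}\le V$, we conclude that
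\begin{equation}
\label{eq:rec}
|q^t_h-Q^\pi_h|\le e_t+P_\pi|q^{t-1}_{h-1}-Q^\pi_{h-1}|,\qquad h\in[H].
\end{equation}

\paragraph{Averaging over rounds.}
For $t\ge H$, apply \eqref{eq:rec} $H$ times and use $q^{t-H}_0=Q^\pi_0=0$. This gives $|\Delta J(q^t_H)|\le\sum_{h=1}^H\E_{P_h}e_{t-h+1}$. Since every $e_t$ is nonnegative,
\begin{equation}
\label{eq:sum}
\sum_{t=H}^n|\Delta J(q^t_H)|\le\sum_{t=1}^n\sum_{h=1}^H\E_{P_h}e_t=H\sum_{t=1}^n\E_\mu[we_t]\le H\|w\|_2\sum_{t=1}^n\|e_t\|_2.
\end{equation}

\paragraph{Validation.}
On a Hilbert space, the function $y\mapsto e^{-\eta\|y\|^2}$ is concave on the ball of radius $(2\eta)^{-1/2}=V+1$, as one checks by differentiating twice along a line. The loss $\ell_t(X)$ is the squared $L^2(\omega)$-norm of a residual that is affine in $X$ and bounded by $V+1$. Hence
\[
e^{-\eta\ell_t(X_t)}\ge\sum_{X\in\cX}p_t(X)e^{-\eta\ell_t(X)}.
\]
The product of the right-hand sides over $t$ telescopes to $|\cX|^{-1}\sum_Xe^{-\eta\sum_t\ell_t(X)}$. For a minimizer $X_*$ of $\|\Delta X\|_2$ over $\cX$, it follows that
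\[
\sum_{t=1}^n\{\ell_t(X_t)-\ell_t(X_*)\}\le2(V+1)^2\ln|\cX|.
\]
Condition on the first $t-1$ samples, which determine $X_t$ and the queries $f^t_\omega$. For $X\in\{X_t,X_*\}$, the conditional mean of $\ell_t(X)$ is $\E_\omega\|\Delta Xf^t_\omega\|_2^2$ plus a variance term that does not depend on $X$. The queries take values in $[0,V]$, so $\|\Delta X_*f^t_\omega\|_2\le\|\Delta X_*\|_2$. Taking expectations,
\[
\E\sum_{t=1}^n\|e_t\|_2^2\le\Lambda^2\big\{n\|\Delta X_*\|_2^2+2(V+1)^2\ln|\cX|\big\}.
\]
Finally, $\E\sum_t\|e_t\|_2\le(n\,\E\sum_t\|e_t\|_2^2)^{1/2}$. Substitute this into \eqref{eq:sum} and divide by $n-H+1$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Take $\hat J=J(\hat Q)$ in Proposition~\ref{prop:upper}. Since $\|\Delta X\|_2\le V+1$, the excess over $\Lambda H\|w\|_2\min_X\|\Delta X\|_2$ tends to zero uniformly over instances with $|\cX|\le K$ and $\|w\|_2\le W$. Hence $\alpha_{L^2}(H,V)\le\Lambda$.

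For $H\le6V$ the claimed lower bound is negative. Let $H>6V$ and $0\le\alpha<\frac2\pi(L-\frac12)$. Choose $W$ large, and then $\epsilon$ and $\delta$ small, so that the bound in Proposition~\ref{prop:l2} exceeds $\alpha HW\epsilon$. The excess does not depend on $n$, so $\alpha$ is not attainable. By \eqref{eq:L},
\[
\alpha_{L^2}(H,V)\ge\frac2\pi\Big(\ln\frac HV-1.7\Big)\ge\frac2\pi\ln\frac HV-2.
\]

For the kernel criterion, Proposition~\ref{prop:kernel} with $\delta=\frac12$ gives expected error at least $V/24$ for all $n$ and $\epsilon$. Given a finite $\alpha$, choose $\epsilon$ with $\alpha HM\epsilon\le V/48$. The supremum in Definition~\ref{def}, with $K=1$ and $W=M$, is then at least $V/48$ for every $n$. \qed

\end{document}
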